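# Trimming block contamination from an arbitrary network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyman, Tang and Lyzinski proved that adversarial block contamination can be trimmed from a stochastic blockmodel. Their theorem needs a fixed number of blocks, polylogarithmic degrees, a clean reference graph and a separation condition. We remove these four requirements, and the blockmodel as well. Let the clean graph be arbitrary, with edge density at most $\nu$, and let the adversary add edges at a rate of order $\nu$ and delete them at a constant rate. If $n\nu\to\infty$, a polynomial-time procedure that sees only the contaminated graph identifies the contaminated vertices up to $o(n)$ errors. For edge-independent clean graphs with edge probabilities at most $\nu$, we also find the optimal error exponent and the sharp threshold for exact trimming. The proofs rest on a rigidity property: addition and deletion do not commute, so the clean graph cannot imitate the contamination.

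## 1 Introduction

Networks recorded from social platforms, the web or brain scans are often corrupted before they are analysed, sometimes deliberately. One task that suffers is *vertex nomination*, in which vertices of interest in a graph $G_1$ are used to rank candidates in a second graph $G_2$. In the contamination model of Agterberg et al. [3], an adversary picks two random vertex sets $W_+$ and $W_-$ in $G_2$, adds edges at $W_+$ and deletes edges at $W_-$. The graph induced on the remaining *core* $W_0$ is untouched, so the natural defence is to trim $W_+\cup W_-$. The evidence for trimming in [3] is experimental.

Peyman, Tang and Lyzinski [13] gave a consistency theorem. Their clean graphs are $K$-block stochastic blockmodels (SBMs) with block probability matrix $\nu\mathbf B$. Contamination turns $G_2$ into a $3K$-block model with matrix $\nu\mathbf B^{(c)}$. They estimate both matrices and choose the $K\times 3K$ selection matrix $\Pi$ that minimizes $\|\hat{\mathbf B}-\Pi\hat{\mathbf B}^{(c)}\Pi^T\|_F$. By their Theorem 2, this finds the true selection $\Pi^*$ with probability tending to one if $K$ is fixed, $n\nu$ exceeds a power of $\log n$, and

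$$\min_{\Pi\ne\Pi^*}\|\mathbf B-\Pi\mathbf B^{(c)}\Pi^T\|_F=\Omega(1).\tag{1}$$

We show that the contaminated graph alone determines the core.

- Theorem 1 recovers $W_-,W_0,W_+$ up to $o(n)$ errors in polynomial time, for **every** clean graph of density at most $\nu$, whenever $n\nu\to\infty$. The clean graph may be geometric, have hubs, or be the result of an earlier contamination. The guarantee survives $o(n^2\nu)$ further arbitrary edge changes.
- Corollary 1 gives the conclusion of [13, Theorem 2] without (1), up to automorphisms of $\mathbf B$.
- Theorems 2 and 3 treat edge-independent clean graphs with probabilities at most $\nu$. The optimal worst-case number of errors is $ne^{-(1+o(1))I_n}$ for an explicit $I_n\asymp n\nu$. Exact trimming has a sharp threshold at $I_n=\log n$.

### 1.1 Related work

Sharper results on block probability estimation [4, 15] and community recovery [1, 9, 18] improve the inputs to the method of [13]. They do not decide which blocks are contaminated when (1) fails. Robust community detection [6, 11] also starts from a blockmodel and aims to recover its communities.

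Some related problems allow more general clean graphs. David and Feige [7] study colorings planted in expanders. Agrimonti, Bressan and d'Orsi [2] plant a clique at random in an arbitrary graph and find a large clique, which need not be the planted one. Bressan et al. [5] locate corrupted vertices using label queries and vertex expansion. We know of no earlier trimming guarantee for the mechanism of [3] beyond blockmodels.

Several of our tools are borrowed. The use of Grothendieck's inequality for sparse graphs is due to Guédon and Vershynin [10]. Our smoothing step combines a max-norm constraint [14] with the loss used in relative density-ratio estimation [17]. Its analysis is an energy-increment argument of the kind behind regularity lemmas [8, 12, 16]. Theorems 2 and 3 use the divergence and single-vertex testing viewpoint of Abbe and Sandon [1], and the leave-one-out refinement of Gao et al. [9]. The new ingredients are the rigidity of the contamination (Lemma 1) and the fact that smoothing nearly commutes with it (Lemma 3).

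## 2 Background

Let $V=[n]$. For an $n\times n$ matrix $X$, write $\langle X\rangle=n^{-2}\sum_{u,v}X_{uv}$. Products, quotients and functions of such matrices are taken **entrywise**. "With high probability" means with probability tending to one.

### 2.1 The factorization norm

The max-norm $\gamma_2(X)$ is the least $R$ such that $X_{uv}=x_u^Ty_v$ for vectors with $\|x_u\|\le1$ and $\|y_v\|\le R$. The constraint $\gamma_2(X)\le R$ is semidefinite representable [14]. Taking tensor products of the vectors gives $\gamma_2(XY)\le\gamma_2(X)\gamma_2(Y)$. The indicator of a product set has norm at most one. Grothendieck's inequality (see [10]) states that, for every real matrix $E$,

$$|\langle EX\rangle|\le \frac{2\gamma_2(X)}{n^2}\max_{x,y\in\{\pm1\}^n}|x^TEy|.\tag{2}$$

### 2.2 The Chernoff–Hellinger divergence

For nonnegative vectors, with the usual conventions at zero, put

$$h(k,x)=\sum_b\Big(k_b\log\frac{k_b}{x_b}-k_b+x_b\Big),\qquad D_r(x,y)=\sum_b\big(rx_b+(1-r)y_b-x_b^ry_b^{1-r}\big).$$

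The divergence of [1] is $D=\sup_{0<r<1}D_r$. It is symmetric and homogeneous of degree one. It is also continuous on the closed orthant. Indeed, it is a supremum of continuous functions, and $x_b^ry_b^{1-r}$ is lower semicontinuous uniformly in $r$. We will use $h\ge0$ and the identity

$$r\,h(k,x)+(1-r)\,h(k,y)=h(k,x^ry^{1-r})+D_r(x,y).\tag{3}$$

## 3 Contamination and regularization

### 3.1 Block contamination

Identify the set of types $T=\{-,0,+\}$ with $\{-1,0,1\}$.

**Definition 1.** Let $0<\nu\le q\le1$. Let $P$ be a symmetric matrix with zero diagonal and entries in $[0,q]$. Put

$$f(p)=p+\nu s_+(1-p/q),\qquad g(p)=(1-s_-)p.$$

For $a,b\in T$, let $F_{ab}$ be $f$, the identity, or $g$ according as $a+b$ is positive, zero, or negative. Draw independent types $t_v$ with $\mathbb P(t_v=a)=\varpi_a$, and set $W_a=\{v:t_v=a\}$. Given $t$, the *contaminated graph* $G^c$ has independent edges with probabilities $F_{t_ut_v}(P_{uv})$.

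For $q=1$ this is the mechanism of [3, 13], with addition probability $\nu s_+$ and deletion probability $s_-$. Here $P$ may be the adjacency matrix of any graph, or the probability matrix of any edge-independent model. A smaller $q$ describes observing each edge with probability $q$ after contamination. In particular, $q=\nu$ gives the sparse matrix $\nu\mathbf B^{(c)}$ of [13].

**Assumption 1.** For a constant $\kappa\in(0,1/4)$, we have $\varpi_a\ge\kappa$ for all $a$, and $s_\pm\in[\kappa,1-\kappa]$. Moreover $\langle P\rangle\le\nu$ and $d:=n\nu\to\infty$.

Everything except $\kappa$ may depend on $n$. Our results are therefore uniform in $P$, and they apply to a random $P$ that is independent of $t$. Unless stated otherwise, the procedures are given only the graph, $\kappa$ and $q$.

### 3.2 Block regularization

Suppose that vertices $u_-,u_0,u_+$ of types $-,0,+$ have the same row in $P$. Their three probabilities of being joined to a vertex $v$ are then

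$$(gp,\,gp,\,p),\qquad(gp,\,p,\,fp),\qquad(p,\,fp,\,fp)\tag{4}$$

according as $t_v=-,0,+$, where $p=P_{u_0v}$. As $p$ varies, these triples trace three disjoint segments, so such twins reveal every type. An arbitrary graph need not have twins, but a suitably smoothed version has many approximate ones.

We measure probabilities in a unit $\mu$ and then compress them by $\zeta(w)=w/(1+w)$. Given $\mu$, put $\omega=q/\mu$, $\bar z=\zeta(\omega)$, and

$$\Theta=\{(\sigma,\theta):\ \kappa/4\le\sigma\le\min(2\kappa^{-3},(1-\kappa)\omega),\ \ \kappa\le\theta\le1-\kappa\}.$$

For $\xi=(\sigma,\theta)\in\Theta$, let $(\alpha_{ab},\beta_{ab})$ be $(1-\sigma/\omega,\sigma)$, $(1,0)$ or $(\theta,0)$ according as $a+b$ is positive, zero or negative. On the compressed scale, the map $w\mapsto\alpha_{ab}w+\beta_{ab}$ becomes

$$\Psi^\xi_{ab}(z)=\frac{\alpha_{ab}z+\beta_{ab}(1-z)}{\alpha_{ab}z+(1+\beta_{ab})(1-z)},\tag{5}$$

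which maps $[0,\bar z]$ into itself. The true parameter is $\xi^*=(\nu s_+/\mu,\,1-s_-)$. The segments (4) become the curves

$$\Gamma_b^\xi=\{(\Psi^\xi_{ib}(z))_{i\in T}:0\le z\le\bar z\},\qquad b\in T.$$

For a vertex triple $\mathbf u=(u_i)_{i\in T}$, write $X_{\mathbf uv}=(X_{u_iv})_{i\in T}$. Call a labeling $\tau:V\to T$ *balanced* if each class has at least $\kappa n/2$ vertices. Its *score* is

$$S(X,\tau,\xi)=\min\ \mathbb E_{\mathbf u}\,\frac1n\sum_v\operatorname{dist}\big(X_{\mathbf uv},\Gamma^\xi_{\tau_v}\big).$$

Distances are in $\ell_1$. The minimum is over all laws of $\mathbf u$ under which each $u_i$ is uniform on $\tau^{-1}(i)$. This is a linear program with at most $n^3$ variables.

**Algorithm 1.** The input is a graph $G'$ with adjacency matrix $A'$.

1. Let $\mu$ be the least integer power of $2$ with $\mu\ge\langle A'\rangle$. Put $R_0=1$ and $R_j=9(11R_{j-1})^{2j}$. Let $\mathcal Z_j$ be the set of symmetric matrices with entries in $[0,\bar z]$ and $\gamma_2\le R_j$. Let $J$ be the largest $j$ with $R_j\le(\log(n\mu))^{1/8}$. Run Steps 2–4 at each level $j=1,\dots,J$.
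2. Find $\hat Z\in\mathcal Z_j$ that minimizes, to within $1/n$, the loss
$$\mathcal L_{A'}(Z)=\big\langle\mu^{-1}A'(1-Z)^2+Z^2\big\rangle.$$
3. For each $\mathbf u\in V^3$ and each $\xi$ in a $1/n$-net of $\Theta$, form a candidate $(\tau,\xi)$. Here $\tau_v$ is the index of the curve $\Gamma_b^\xi$ nearest to $\hat Z_{\mathbf uv}$, with a fixed rule for ties.
4. Select a balanced candidate that minimizes $S(\hat Z,\tau,\xi)$.
5. Give each vertex its most frequent label among the $J$ selected labelings.

If a step is undefined, it returns the constant labeling $0$. Step 2 is a semidefinite program, and the total running time is polynomial in $n$. Distances may be computed to accuracy $O(1/n)$ without affecting the proofs.

**Theorem 1.** *Let Assumption 1 hold and let $\eta_n\to0$. There is a sequence $\epsilon_n\to0$ such that the following holds with high probability. For every graph $G'$ that differs from $G^c$ in at most $\eta_nn^2\nu$ vertex pairs, the output of Algorithm 1 on $G'$ differs from $t$ at no more than $\epsilon_nn$ vertices.*

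The proof is in Appendices A.1–A.3.

**Remark 1.** Both kinds of noise are needed. Let $q=1$ and suppose that $s_+=0$ or $s_-=0$. Contaminate a graph of density at most $\kappa\nu/2$ twice, with independent types $t'$ and then $t$. The intermediate graph has density at most $\nu$ with high probability. The two rounds commute in law, so an estimator that is consistent for every clean graph would be close to both $t$ and $t'$, which is impossible.

The condition $d\to\infty$ is also needed. If $d$ is bounded and $P=0$, a positive fraction of $W_0$ is isolated, as is all of $W_-$.

#### 3.2.1 Trimming in model space

Condition (1) is a real restriction on the method of [13]. Take $\nu=1$, $s_\pm=1/2$, and a $2\times2$ matrix $\mathbf B$ with diagonal $(2/3,1/3)$. The contaminated blocks $(2,+)$ and $(1,-)$ reproduce $\mathbf B$ exactly. Thus the matching criterion, evaluated at the true matrices, has a second exact solution that contains no core vertex.

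Our score has no such ambiguity. For a blockmodel it can be applied directly to $\hat{\mathbf B}^{(c)}$, with no smoothing.

**Corollary 1.** *Let Assumption 1 hold. Let the clean graphs be SBMs with matrix $\nu\mathbf B$, where $\mathbf B\in[0,1]^{K\times K}$ and the positive block proportions are fixed. Suppose, as in the setting of [13], that a clustering $\hat b$ of $G^c$ into its $3K$ blocks makes $o_{\mathbb P}(n)$ errors, and that the symmetric estimates $\hat{\mathbf B},\hat{\mathbf B}^{(c)}$ have errors $o_{\mathbb P}(\nu)$. Clip $\hat{\mathbf B}^{(c)}$ to $[0,q]$ and run Steps 3–4 once with*

$$\hat Z_{uv}=\zeta\big(\hat{\mathbf B}^{(c)}_{\hat b_u\hat b_v}/\mu\big).$$

*With high probability, the clusters labeled $0$ are exactly those of the $K$ uncontaminated blocks. Minimizing $\|\hat{\mathbf B}-\Pi\hat{\mathbf B}^{(c)}\Pi^T\|_F$ over selections of these clusters then gives $\Pi^*$, up to an automorphism of $\mathbf B$.*

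Under (1), $\mathbf B$ has no nontrivial automorphism, so $\Pi^*$ itself is recovered. The reference graph serves only to align the blocks after trimming.

### 3.3 Exact trimming

Now assume that $P_{uv}\le\nu$ for all $u,v$. This covers SBMs with any number of blocks and generalized random dot product graphs of any dimension. For $\nu=1$ it covers every deterministic graph. Define

$$\lambda_a(p)=\big(n\varpi_bF_{ab}(p)\big)_{b\in T},\qquad I_n=\min_{b\in\{-,+\}}\ \min_{p,p'\in[0,\nu]}D\big(\lambda_0(p),\lambda_b(p')\big).$$

**Algorithm 2.** For each vertex $u$, do the following.

1. Delete the edges at $u$ from $G^c$ and run Algorithm 1. Let $\hat n_b$ be the number of vertices other than $u$ with label $b$. Let $N_b$ be the number of these that are adjacent to $u$ in $G^c$.
2. Minimize $h\big(N,(\hat n_bF'_{ab}(p))_{b\in T}\big)$ over $a\in T$ and over $(F',p)$ in one of the following ranges.
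   - *Blind version:* $p\in[0,q]$ and $F'_{ab}(p)=\alpha_{ab}p+\mu\beta_{ab}$, with $\xi\in\Theta$ and $\mu$ taken from Step 1.
   - *Informed version*, which knows $\nu$ and $s_\pm$: $p\in[0,\nu]$ and $F'=F$.
3. Put $u$ in the retained set $\hat{\mathcal I}$ if the minimizing $a$ is $0$.

A grid of mesh $n^{-2}$ suffices in Step 2, so the running time is polynomial.

**Theorem 2.** *Let Assumption 1 hold with $P_{uv}\le\nu$ for all $u,v$. There is $c=c(\kappa)>0$ such that $cn\nu\le I_n\le2n\nu$ and the following hold.*

*(i) The blind version satisfies $|\hat{\mathcal I}\triangle W_0|\le ne^{-cn\nu}$ with high probability.*

*(ii) For every $\epsilon>0$, the informed version satisfies $|\hat{\mathcal I}\triangle W_0|\le ne^{-(1-\epsilon)I_n}$ with high probability.*

**Theorem 3.** *Let the contamination parameters satisfy Assumption 1, and suppose that $(1+\epsilon)I_n\le\log n$ for a fixed $\epsilon>0$. There is a sequence of three-block SBMs, with fixed block proportions and edge probabilities at most $\nu$, for which every estimator based on $G^c$ satisfies*

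$$|\hat{\mathcal I}\triangle W_0|\ge ne^{-(1+\epsilon)I_n}\ge1$$

*with high probability. This holds even if the estimator knows all blockmodel and contamination parameters.*

Thus exact trimming over this class is possible in polynomial time when $\liminf I_n/\log n>1$, and impossible when $\limsup I_n/\log n<1$. The proofs are in Appendices A.4 and A.5.

## 4 Discussion and future work

The contamination mechanism of [3] leaves enough structure to be identified without a model for the clean graph. Whenever trimming is exact, any subsequent nomination scheme performs as it would with oracle knowledge of the core.

The results have limits. They use the precise form of the mechanism, need $\kappa$ and $q$, and exclude $s_\pm=1$. The matching criterion of [13] does not have these restrictions. The constants in Algorithm 1 are astronomically large, so it is an asymptotic construction. Corollary 1 avoids them for blockmodels.

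Two questions remain open. One is whether exact trimming is possible in polynomial time for all deterministic sparse graphs of maximum degree $O(n\nu)$, once $n\nu\gg\log n$. The other is how far a correlated reference graph lowers the threshold of Theorem 3.

## A Supporting results

Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

### A.1 Rigidity of the contamination

Fix $\omega\in(0,\infty]$ and let $\Lambda=[0,\omega]\cap\mathbb R$. In this subsection, a *pair* $(f,g)$ consists of maps

$$f(w)=w+\sigma(1-w/\omega),\qquad g(w)=\theta w,\qquad 0<\sigma<\omega,\quad0<\theta<1.$$

A triple has *type* $-$, $0$ or $+$ for $(f,g)$ if it has the corresponding form in (4) with $p\in\Lambda$.

**Lemma 1.** *Let $(f,g)$ and $(f',g')$ be pairs, possibly equal.*

*(a) No triple has one type for $(f,g)$ and a different type for $(f',g')$.*

*(b) Let $\mathcal R,\mathcal C$ be nonempty sets of type vectors $\mathbf a=(a_i)_{i\in T}$ and $\mathbf c=(c_b)_{b\in T}$ that satisfy two conditions.*

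- *(R1) For all $\mathbf a\in\mathcal R$ and $\mathbf c\in\mathcal C$, there is a $3\times3$ matrix $Q$ in which each row $i$ has type $a_i$ for $(f,g)$ and each column $b$ has type $c_b$ for $(f',g')$.*
- *(R2) For all $i,b\in T$, some $\mathbf a\in\mathcal R$ has $a_i=b$ if and only if some $\mathbf c\in\mathcal C$ has $c_b=i$.*

*Then $\mathcal R$ consists of a single vector, which is a permutation of $T$.*

*Proof.* Write $\bot$ and $\top$ for the least and greatest points of $\Lambda$, when they exist, and call all other points interior. We use only the following properties, which do not presuppose that either endpoint exists.

- The four maps are strictly increasing self-maps of $\Lambda$, and $g,g'\le\mathrm{id}\le f,f'$.
- A point is fixed by $g$ exactly when it is $\bot$, and by $f$ exactly when it is $\top$. The same holds for $g'$ and $f'$.
- For every $w$, we have $fg'w\ne g'fw$ and $f'gw\ne gf'w$. For example, $fg'w-g'fw=\sigma(1-\theta')$.

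These properties and the hypotheses have two symmetries. *Transposition* exchanges rows with columns and primed with unprimed maps. *Reflection* reverses the orders of $\Lambda$, of the rows and of the columns, and exchanges $f\leftrightarrow g$, $f'\leftrightarrow g'$ and $+\leftrightarrow-$.

We record some consequences. The point $\bot$ is not a value of $f$, and $fw=\top$ only when $w=\top$. The reflected statements hold for $g$. A triple with a type is nondecreasing, and for a given pair it is determined by its type and any one entry. If its first two entries are equal, then it has type $-$, or has type $0$ with those entries $\bot$, or has type $+$ with those entries $\top$. The reflected statement describes equality of the last two entries.

*Part (a).* A triple of types $-$ and $0$ begins $(\bot,\bot)$. Its third entry is $\bot$ by the first type and exceeds $\bot$ by the second, a contradiction. Reflection excludes types $0$ and $+$. A triple of types $-$ and $+$ is constant, with value both $\bot$ and $\top$, which is impossible.

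*Part (b).* Write the positions $-,0,+$ as $1,2,3$. By (R1) and (R2), each $\mathbf a\in\mathcal R$ has two *witnesses*, which are matrices with row types $\mathbf a$ and column types in $\mathcal C$. In the first witness, the column at position $a_1$ has type $-$. In the second, the column at position $a_2$ has type $0$.

**Step 1: $(+,+,+)\notin\mathcal R$.** Otherwise the second witness has third column $(g'y,y,f'y)$. Its first column $(x_1,x_2,x_3)$ satisfies

$$fx_1=g'y,\qquad fx_2=y,\qquad fx_3=f'y.$$

Since $y\ne\bot$, we have $x_1<x_2$, so the first column does not have type $-$. Type $0$ would give $fg'x_2=g'fx_2$. Type $+$ would give $x_2=x_3$, hence $y=\top$ and $x_2=\top$, and then $f'x_1=x_2$ would force $x_1=\top$. Every case is contradictory. By symmetry, neither $(+,+,+)$ nor $(-,-,-)$ lies in $\mathcal R\cup\mathcal C$.

**Step 2: $a_1\ne+$.** Otherwise the third column of the first witness has type $-$, so $Q_{12}=Q_{13}=Q_{23}=:y$. Monotonicity gives $Q_{22}=y$. The value $y=fQ_{11}=g'Q_{33}$ is interior. Hence row 2 has type $+$ and column 2 has type $-$, which gives $Q_{21}=Q_{11}$ and $Q_{32}=Q_{33}$.

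Row 3 now ends in two equal entries that exceed $\bot$, and by Step 1 it does not have type $+$. So $a_3=0$ and $Q_{33}=\top$. In the same way, column 1 has type $0$ and $Q_{11}=\bot$. Therefore $\mathbf a=(+,+,0)$ and $f\bot=g'\top$.

In the second witness $\tilde Q$, the third column has type $0$. Thus $g'\tilde Q_{23}=\tilde Q_{13}\ge f\bot=g'\top$, so $\tilde Q_{23}=\top$. Row 2 has type $+$, so $\tilde Q_{21}=\top$, and hence $\tilde Q_{31}=\top$. But $\tilde Q_{31}$ is a value of $g$, a contradiction.

**Step 3: if $a_1=0$, then $a_2=-$.** In the first witness, row 1 is $(gw,w,fw)$ and column 2 has type $-$. Thus $Q_{22}=w=g'Q_{32}\ne\top$. Since $Q_{23}\ge fw>w$, we have $a_2\ne+$.

Suppose that $a_2=0$, so that rows 1 and 2 coincide. As $fw$ is interior, column 3 has type $-$, and

$$g'Q_{33}=fw=fg'Q_{32}.$$

Hence $Q_{33}>Q_{32}$, and $Q_{33}\ne fQ_{32}$ by noncommutativity. So row 3 has type $-$, and $Q_{31}=Q_{32}=gQ_{33}\ne\bot$. It follows that $w\ne\bot$ and that $gw$ is interior, so column 1 has type $-$. Then $g'Q_{31}=gw<w=g'Q_{32}$, a contradiction.

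**Step 4: $(-,-,+)\notin\mathcal R$.** Otherwise the second witness has first column $(g'y,y,f'y)$, and therefore second column $(g'y,y,ff'y)$. Here $y$ is a value of $g$, so $y<f'y<ff'y$. The last two entries of the second column rule out types $0$ and $+$. Type $-$ would give $g'y=g'ff'y$, which is also impossible.

**Step 5: conclusion.** Steps 2–4 and the two symmetries give

$$\mathcal R\cup\mathcal C\subseteq\{(-,0,+),\ (0,-,+),\ (-,+,0)\}.$$

Suppose that $(0,-,+)\in\mathcal R$ and that some $\mathbf c\in\mathcal C$ has $c_1=-$. The matrix from (R1) has $Q_{11}=Q_{21}=Q_{22}$, and hence $Q_{12}=Q_{11}$. Its first two rows are then $(\bot,\bot,f\bot)$ and $(\bot,\bot,\bot)$, contrary to monotonicity. So $\mathcal C=\{(0,-,+)\}$, and (R2) makes $\mathcal R$ a singleton. Reflection handles $(-,+,0)\in\mathcal R$. In the remaining case, $\mathcal R=\{(-,0,+)\}$. ∎

### A.2 Smoothing commutes with contamination

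Call a power of two $\mu$ *admissible* if $\kappa^3\nu/2\le\mu\le\min(1,4\nu)$. There are $O(1)$ admissible values. For each of them,

$$\xi^*\in\Theta,\qquad\omega\ge1/4,\qquad\bar z\ge1/5,\qquad\langle P/\mu\rangle\le C,\qquad J\to\infty.$$

Allowing $\omega=\infty$, the parameters $(\sigma,\theta,1/\omega)$ range over a compact set. On this set the denominator in (5) lies in $[\kappa,C]$. Hence $\Psi$ is $C$-Lipschitz, jointly in $z\in[0,1]$ and the parameters.

**Lemma 2.** *Let $\mu$ be admissible and $Z,Z'\in\mathcal Z_{j-1}$. Let $\phi_{ab}=\phi_{ba}:[0,\bar z]^2\to[0,\bar z]$ be $L$-Lipschitz in each variable. For any labeling $t$, the matrix with entries $\phi_{t_ut_v}(Z_{uv},Z'_{uv})$ is entrywise within $L/\sqrt j$ of a member of $\mathcal Z_j$.*

*Proof.* Replace each $\phi_{ab}$ by its Bernstein polynomial

$$(z,z')\mapsto\mathbb E\,\phi_{ab}(\bar zU/j,\bar zU'/j),$$

where $U\sim\mathrm{Bin}(j,z/\bar z)$ and $U'\sim\mathrm{Bin}(j,z'/\bar z)$ are independent. This preserves the range and the symmetry, and the binomial variance bounds the error by $L/\sqrt j$. We have $\gamma_2(Z/\bar z)+\gamma_2(1-Z/\bar z)\le11R_{j-1}$, and likewise for $Z'$. By the binomial theorem, each polynomial evaluated at $(Z,Z')$ has norm at most $(11R_{j-1})^{2j}$. Summing over the nine sets $W_a\times W_b$ gives norm at most $R_j$. ∎

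**The smoothed clean matrix.** Fix an admissible $\mu$ and put

$$\ell_j=\min_{\mathcal Z_j}\mathcal L_P,\qquad\delta_j=\ell_{j-1}-\ell_{j+1}+j^{-1/2}.$$

The sequence $\ell_j$ is nonincreasing and lies in $[0,C]$, so $\sum_{j=1}^J\delta_j\le C\sqrt J$. Call a level *regular* if $\delta_j\le J^{-1/4}$. All but $O(J^{3/4})$ levels are regular. At level $j$, let $Z$ be the minimizer of $\mathcal L_P$ over $\mathcal Z_{j-1}$. For given $(\mu,j)$, this matrix is deterministic.

We group the rows of $Z$ into cells. Put $R=(\log n)^{1/8}$ and write $Z_{uv}=x_u^Ty_v$ with $\|x_u\|\le1$ and $\|y_v\|\le R$. The matrix $\Sigma=n^{-1}\sum_vy_vy_v^T$ has trace at most $R^2$, so at most $R^4$ of its eigenvalues exceed $R^{-2}$. Cover the unit ball of the corresponding eigenspace by $(3R^2)^{R^4}=n^{o(1)}$ balls of radius $R^{-2}$. Assign each $u$ to a ball that contains the projection of $x_u$. Two vertices in the same cell then satisfy

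$$\frac1n\sum_v(Z_{uv}-Z_{u'v})^2=(x_u-x_{u'})^T\Sigma(x_u-x_{u'})\le8R^{-2}.\tag{6}$$

**A good event.** Let $A$ be the adjacency matrix of $G^c$, and put $P^c_{uv}=F_{t_ut_v}(P_{uv})$ for all $u,v$. Let $\mathcal E_n$ be the event that both of the following hold.

- (E1) $\max_{x,y\in\{\pm1\}^n}|x^T(A-P^c)y|\le Cn\sqrt d$.
- (E2) For every admissible $\mu$, level $j\le J$, cell $U$ and type $a$, we have $\big||U\cap W_a|-\varpi_a|U|\big|\le n^{2/3}$.

Given $t$, the off-diagonal part of $x^T(A-P^c)y$ is a sum of independent centered terms bounded by $2$, with total variance at most $4nd$. The diagonal contributes at most $d$. Bernstein's inequality and a union bound over $4^n$ sign choices give (E1) with high probability. Hoeffding's inequality gives (E2). Thus $\mathbb P(\mathcal E_n)\to1$.

Work on $\mathcal E_n$, with $G'$ as in Theorem 1. By (E2), $|W_a|=\varpi_an+o(n)$. Pairs inside $W_+$ have probability at least $\kappa\nu$, so

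$$(1-o(1))\kappa^3\nu\le\langle P^c\rangle\le(2-\kappa)\nu.$$

By (E1), $\langle A'\rangle=\langle P^c\rangle+o(\nu)$. The algorithm therefore chooses an admissible $\mu$. Applying (2) to $(1-X)^2$ gives

$$\sup_{X\in\mathcal Z_J}|\mathcal L_{A'}(X)-\mathcal L_{P^c}(X)|\le C(1+R_J)^2d^{-1/2}+C\eta_n=o(1).\tag{7}$$

**Lemma 3.** *Take any sequence of outcomes in $\mathcal E_n$, graphs $G'$ as in Theorem 1, and regular levels $j$. Put $Z^*_{uv}=\Psi^{\xi^*}_{t_ut_v}(Z_{uv})$. Then the following hold.*

- *(S1) $\langle(\hat Z-Z^*)^2\rangle\to0$.*
- *(S2) For each fixed $\epsilon>0$, the fraction of entries of $\hat Z$ above $1-\epsilon$ is at most $C\epsilon+o(1)$.*
- *(S3) There is a random triple $\mathbf u$, with $u_i$ uniform on $W_i$, such that $\mathbb E_{\mathbf u}\,n^{-1}\sum_v|Z_{u_iv}-Z_{u_0v}|\to0$ for each $i$.*

*Proof.* Put $E=(1+P/\mu)Z-P/\mu$. Let $Y_{uv}=\psi_{t_ut_v}(Z_{uv},\hat Z_{uv})$, where the functions $\psi_{ab}=\psi_{ba}$ are bounded by $L\ge1$ and are $L$-Lipschitz. We first show that

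$$|\langle EY\rangle|\le CL^2\sqrt{\delta_j}.\tag{8}$$

The $(u,v)$ term of $\mathcal L_P$ is a parabola with its minimum at $\zeta(P_{uv}/\mu)\in[0,\bar z]$. Clipping a matrix to $[0,\bar z]$ therefore does not increase $\mathcal L_P$. On matrices with entries in $[0,1]$, both $\mathcal L_P$ and $\mathcal L_{P^c}$ are $C$-Lipschitz for the entrywise supremum norm. For $|x|\le1$, apply Lemma 2 to the clipped version of $Z+xY$. This gives

$$\mathcal L_P(Z+xY)\ge\ell_{j+1}-CL/\sqrt j\ge\mathcal L_P(Z)-CL\delta_j.$$

The left side equals $\mathcal L_P(Z)+2x\langle EY\rangle+x^2\langle(1+P/\mu)Y^2\rangle$. Taking $x=\pm\sqrt{\delta_j}$ proves (8).

*(S1).* By Lemma 2, $Z^*$ is entrywise within $C/\sqrt j\le C\delta_j$ of a member of $\mathcal Z_j$. The near-optimality of $\hat Z$ and (7) give

$$\mathcal L_{P^c}(\hat Z)\le\mathcal L_{P^c}(Z^*)+o(1).$$

Let $\alpha,\beta$ be the matrices of true coefficients $\alpha_{t_ut_v},\beta_{t_ut_v}$, and put $\Delta=\alpha Z+(1+\beta)(1-Z)$. We have $P^c/\mu=\alpha P/\mu+\beta$ and $1-Z^*=(1-Z)/\Delta$. Substitution gives

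$$(1+P^c/\mu)Z^*-P^c/\mu=\frac{\alpha}{\Delta}E.$$

Expanding the quadratic loss at $Z^*$ therefore yields

$$\langle(\hat Z-Z^*)^2\rangle\le\mathcal L_{P^c}(\hat Z)-\mathcal L_{P^c}(Z^*)-2\Big\langle E\,\frac\alpha\Delta(\hat Z-Z^*)\Big\rangle.$$

The last term is $o(1)$ by (8) with $L=C$.

*(S2).* For $\epsilon\le1/2$, apply (8) with $Y=1/(1-Z+\epsilon)$. Since $E=Z-(P/\mu)(1-Z)$, we obtain

$$\Big\langle\frac{Z}{1-Z+\epsilon}\Big\rangle\le\langle P/\mu\rangle+o(1).$$

So the fraction of entries of $Z$ above $1-\epsilon$ is at most $C\epsilon+o(1)$. This bound passes to $Z^*$ because $1-Z^*\ge(1-Z)/C$, and then to $\hat Z$ by (S1).

*(S3).* There are $n^{o(1)}$ cells. By (E2), the cell of a uniform vertex of $W_i$ has the same law for all three $i$, up to $o(1)$ in total variation. Couple the three vertices so that they share a cell with probability $1-o(1)$, and use (6). ∎

### A.3 Consistency of trimming

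**Lemma 4.** *Consider a deterministic sequence in which $\mu$ is admissible, $|W_a|=\varpi_an+o(n)$, and $Z,\hat Z$ are symmetric matrices with entries in $[0,\bar z]$ satisfying (S1)–(S3). Then Steps 3–4 select a labeling that differs from $t$ at $o(n)$ vertices.*

*Proof.* **The true labeling has a small score.** Take $\mathbf u$ from (S3). The point $(\Psi^{\xi^*}_{i,t_v}(Z_{u_0v}))_i$ lies on $\Gamma^{\xi^*}_{t_v}$. Its distance from $\hat Z_{\mathbf uv}$ is at most

$$\sum_i\big(|\hat Z_{u_iv}-Z^*_{u_iv}|+C|Z_{u_iv}-Z_{u_0v}|\big).$$

Each $u_i$ is uniform on at least $\kappa n/2$ vertices. Hence (S1) and (S3) give

$$\mathbb E_{\mathbf u}\frac1n\sum_v\operatorname{dist}(\hat Z_{\mathbf uv},\Gamma^{\xi^*}_{t_v})\to0.\tag{9}$$

The same holds with $\xi^*$ replaced by the nearest net point $\xi^\circ$.

**Some candidate has a small score.** Fix $\epsilon>0$. By Lemma 1(a) and compactness of the parameter set, there is $c_\epsilon>0$ such that no point of $[0,1-\epsilon]^3$ is within $c_\epsilon$ of two of the three curves. By (9) and (S2), the candidate built from $(\mathbf u,\xi^\circ)$ mislabels an expected fraction at most $C\epsilon+o(1)$ of the vertices. Since $\epsilon$ is arbitrary, some candidate $(\tau,\xi^\circ)$ has $o(n)$ errors. In particular, it is balanced.

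Changing each $u_i$ with probability $o(1)$ makes it uniform on $\tau^{-1}(i)$. Distances are at most $3$, so (9) gives $S(\hat Z,\tau,\xi^\circ)\to0$. The selected candidate $(t',\xi')$ therefore also has score tending to zero.

**A small score forces agreement with $t$.** Put $W_i'=\{v:t'_v=i\}$. Let $\mathbf u$ and $\mathbf v$ be independent random triples that attain the scores of $(t',\xi')$ and $(t,\xi^*)$, respectively. Define

$$Q_{ib}=\hat Z_{u_iv_b},\qquad a_i=t_{u_i},\qquad c_b=t'_{v_b}.$$

Both labelings are balanced and $\hat Z$ is symmetric. So the expected distance of row $i$ of $Q$ from $\Gamma^{\xi^*}_{a_i}$ is at most $(2/\kappa)S(\hat Z,t,\xi^*)\to0$. Likewise, the expected distance of column $b$ from $\Gamma^{\xi'}_{c_b}$ tends to zero.

From any subsequence, extract a further one along which all of the following converge:

- the parameters $\xi^*$, $\xi'$ and $1/\omega$;
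- the proportions $|W_i'\cap W_b|/n$;
- the averages $m_{ab}$ of $\hat Z$ over $W_a\times W_b$;
- the law of $(Q,\mathbf a,\mathbf c)$.

By (S2), all entries of the limiting $Q$ are less than $1$ almost surely. The rows and columns of $\zeta^{-1}(Q)$ thus have types $\mathbf a$ and $\mathbf c$ for the two limiting pairs.

Let $\mathcal R$ and $\mathcal C$ be the supports of the limiting $\mathbf a$ and $\mathbf c$. Their independence gives (R1). Condition (R2) follows by passing to the limit in

$$|W_i'|\,\mathbb P(a_i=b)=|W_i'\cap W_b|=|W_b|\,\mathbb P(c_b=i).$$

By Lemma 1(b), there is a permutation $\phi$ of $T$ with $|W_i'\triangle W_{\phi(i)}|=o(n)$ for all $i$.

It remains to identify $\phi$. In the limit, put $r(b)=\sum_am_{ab}$. The columns of $Q$ are entrywise ordered. They have different types, so they are distinct by Lemma 1(a). The expected sum of column $b$ is $r(b)$, and hence $r$ is strictly increasing. By symmetry of $m$, the expected sum of row $i$ is $r(\phi(i))$. This is nondecreasing in $i$, so $\phi$ is the identity. The initial subsequence was arbitrary, which proves the lemma. ∎

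*Proof of Theorem 1.* Lemmas 3 and 4 apply to every sequence of outcomes in $\mathcal E_n$, graphs $G'$ and regular levels. So the number of errors at a regular level is $o(n)$, uniformly over these choices. Only $o(J)$ levels are irregular, and therefore the average number of errors over all levels is $o(n)$. A vertex mislabeled in Step 5 is mislabeled at half the levels or more. Thus the final number of errors is at most twice this average. ∎

*Proof of Corollary 1.* Take $Z=\zeta(P/\mu)$. With high probability, $\mu$ is admissible and each clean block contains a fraction $\varpi_a+o(1)$ of each type $a$. The assumed consistency gives (S1). It also gives (S2), since the entries of $\hat{\mathbf B}^{(c)}/\mu$ are bounded. Using the clean blocks as cells gives (S3).

Lemma 4 now gives $o_{\mathbb P}(n)$ errors. Every candidate is constant on clusters, and the clusters have linear size, so every cluster is labeled correctly with high probability.

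Selections of the retained clusters have the form $\Pi_0\Pi^*$ for a permutation matrix $\Pi_0$. Their criterion, divided by $\nu$, converges in probability to $\|\mathbf B-\Pi_0\mathbf B\Pi_0^T\|_F$. This vanishes exactly when $\Pi_0$ is an automorphism of $\mathbf B$. ∎

### A.4 The error exponent

*Proof of Theorem 2.* Since $F_{ab}(p)\le2\nu$ for $p\le\nu$, we have $I_n\le2d$.

We next record a separation bound. Let $a\ne a'$ and $p\le\nu$. Let $(F',p')$ lie in the blind range for an admissible $\mu$. Suppose that $m=\lambda_a(p)+o(d)$ and $\hat\lambda_b=(1+o(1))n\varpi_bF'_{a'b}(p')$. Then, for large $n$,

$$D(m,\hat\lambda)\ge\tfrac12\sum_b\big(\sqrt{m_b}-\sqrt{\hat\lambda_b}\big)^2\ge c_0d,\tag{10}$$

where $c_0=c_0(\kappa)>0$. Indeed, otherwise $\hat\lambda=m+o(d)$ along some sequence of parameters. Divide coordinate $b$ by $n\varpi_b\mu$ and pass to a limit. This gives a finite triple of both types $a$ and $a'$, contrary to Lemma 1(a). In particular, $I_n\ge c_0d$.

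**Reduction to one vertex.** Deleting the edges at $u$ changes at most $n=n^2\nu/d$ pairs. Apply Theorem 1 with $\eta_n=1/d$. Let $\mathcal A_u$ be the event that the run for $u$ chooses an admissible $\mu$ and makes at most $\epsilon_nn$ errors. All these events hold simultaneously on $\mathcal E_n$. Each $\mathcal A_u$ depends only on $t$ and the edges not incident to $u$.

Put $p_u=n^{-1}\sum_vP_{uv}$. By Hoeffding's inequality, with high probability $t$ satisfies, for all $u$ and $b$,

$$\big||W_b|-n\varpi_b\big|\le n^{2/3},\qquad\Big|\sum_{v\in W_b}P_{uv}-n\varpi_bp_u\Big|\le\nu n^{2/3}.$$

Condition on such a $t$ and on the edges not incident to $u$, and suppose that $\mathcal A_u$ holds. The counts $N_b$ are then independent sums of independent Bernoulli variables. Each $F_{ab}$ is affine, so their mean vector is

$$m=\lambda_{t_u}(p_u)+o(d),$$

uniformly in $u$. Chernoff's bound gives $\mathbb P(N=k)\le e^{-h(k,m)}$. For a large constant $C_1$, it also gives $\mathbb P(\max_bN_b>C_1d)\le e^{-2d}$.

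**The cost of an error.** Let $k\in[0,C_1d]^3$ be a count vector of positive probability at which Step 2 chooses a wrong type, with fitted mean $\hat\lambda$. Fix $\delta\in(0,1)$. The true type and maps, with $p=\max(p_u,\delta\nu)$, give a feasible mean $\lambda^\circ$ such that

$$(1-o(1))m_b\le\lambda_b^\circ\le m_b+\delta d+o(d).$$

These bounds persist after rounding to the grid. Hence

$$h(k,\hat\lambda)\le h(k,\lambda^\circ)\le h(k,m)+3\delta d+o(d).$$

By (3), $\max\{h(k,m),h(k,\hat\lambda)\}\ge D(m,\hat\lambda)$. Since $\delta$ is arbitrary,

$$h(k,m)\ge D(m,\hat\lambda)-o(d).$$

In the blind version, (10) bounds the right side below by $c_0d-o(d)$. In the informed version, a trimming error means that exactly one of the true and chosen types is $0$. Homogeneity of $D$ and its uniform continuity on compact sets then give the lower bound $I_n-o(d)$.

There are at most $(C_1d+1)^3=e^{o(d)}$ such count vectors. The conditional probability of a trimming error at $u$ is therefore at most $e^{-c_0d+o(d)}$ in the blind version and $e^{-I_n+o(d)}$ in the informed version. Apply Markov's inequality to the number of vertices $u$ at which both an error and $\mathcal A_u$ occur. This proves (i), with $c=c_0/2$, and (ii). ∎

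### A.5 The lower bound

*Proof of Theorem 3.* Since $I_n\ge cd$, we have $d=O(\log n)$. Let $b,p,p'$ attain the minimum that defines $I_n$, and fix a small $\delta>0$. Replace $p$ and $p'$ by $\max(p,\delta\nu)$ and $\max(p',\delta\nu)$. Put

$$x=(1-2\delta)\lambda_0(p),\qquad y=(1-2\delta)\lambda_b(p').$$

By uniform continuity, $D(x,y)\le(1+\epsilon/4)I_n$ when $\delta$ is small enough. Take the SBM with independent block memberships, proportions $(\delta,\delta,1-2\delta)$, and probability matrix

$$\begin{pmatrix}F_{bb}(0)&0&p\\0&0&p'\\p&p'&\nu\end{pmatrix}.$$

Let $U$ be the set of vertices whose label, meaning the pair (block, type), is $(1,0)$ or $(2,b)$. Only the first label belongs to the core. After contamination, every pair inside $U$ has the same edge probability $F_{bb}(0)$.

Reveal $U$ and all labels outside it. With high probability, $|U|\ge\kappa\delta n$ and the revealed classes have $1+o(1)$ times their expected sizes. Condition on such an outcome. The pairs

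$$(\text{label of }u,\ \text{edges from }u\text{ to }V\setminus U),\qquad u\in U,$$

are then i.i.d. and independent of all other edges. Given the graph, the labels in $U$ are independent, and any decision at $u$ is wrong with at least the smaller of its two posterior probabilities. So the number of errors of any estimator stochastically dominates $\mathrm{Bin}(|U|,e_n)$, where $e_n$ is the Bayes error for one vertex.

We bound $e_n$ from below. The concave function $r\mapsto D_r(x,y)$ vanishes at $0$ and $1$, so it has an interior maximizer $r$. Put $z=x^ry^{1-r}$. Stationarity gives $h(z,x)=h(z,y)$, and by (3) both equal $D(x,y)$.

Consider the event that $u$ has exactly $\lfloor z_a\rfloor$ neighbors of each type $a$ in block 3, and no other neighbors outside $U$. All coordinates of $x,y,z$ are of order $d$. By Stirling's formula for the binomial probabilities, this event has probability at least

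$$\exp\big(-D(x,y)-C\delta d-o(d)\big)$$

under either label. The term $C\delta d$ accounts for having no neighbors in the rest of blocks 1 and 2.

The likelihood ratio is constant on this event, and each label has prior probability at least $\kappa$. Thus $e_n\ge e^{-(1+\epsilon/2)I_n}$ for small $\delta$ and large $n$. It follows that

$$|U|e_n\ge\kappa\delta\,e^{\epsilon I_n/2}\cdot ne^{-(1+\epsilon)I_n}.$$

The first factor diverges and the second is at least one. Chebyshev's inequality for the binomial variable completes the proof. ∎
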